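\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\begin{document}

\title{\bf Gaussian Approximation in the Schatte Model:\\ the Cost of Uniformity in $x$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $X_1,X_2,\dots$ be independent copies of a bounded random variable with bounded density, and put $\mu=\E X_1$ and $S_k=X_1+\dots+X_k$. Write $F_n(t,x)$ for the proportion of the fractional parts $\{S_1x\},\dots,\{S_nx\}$ not exceeding $t$, and set
\[
f_t(y)=\mathbf 1_{[0,t]}(\{y\})-t,\qquad
\alpha_n(t,x)=\sqrt n\,\bigl(F_n(t,x)-t\bigr)=n^{-1/2}\sum_{k\le n}f_t(S_kx).
\]
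For each fixed $x\neq0$, Raseta \cite{Ra} approximates $\alpha_n(\cdot,x)$ by Gaussian processes with almost sure error $O(n^{-\gamma})$, $\gamma<1/16$. Their covariances tend to
\[
\Gamma_x(s,t)=\E f_s(U)f_t(U)+\sum_{k\ge1}\E\bigl[f_s(U)f_t(U+S_kx)+f_t(U)f_s(U+S_kx)\bigr],
\]
where $U$ is uniform on $(0,1)$ and independent of the walk. We ask for the smallest possible error when the approximation must hold simultaneously for all $x$ in a nonempty set $E\subset[1,3]$.

By a \emph{Gaussian field} we mean any jointly Gaussian family $K(t,x)$ defined on an enlargement of the probability space. Its mean, its covariance and its dependence on the walk are arbitrary. Put
\[
\Delta_n(K,E)=\sup_{x\in E}\ \sup_{0\le t\le1}\,|\alpha_n(t,x)-K(t,x)|,
\]
and let $\gamma(E)$ be the supremum of the real $\gamma$ for which some Gaussian fields $K_n$ satisfy $\Delta_n(K_n,E)=O(n^{-\gamma})$ a.s. All our bounds hold on measurable events, so measurability of $\Delta_n$ plays no role.

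\begin{theorem}\label{T1}
Suppose $\mu\ne0$. Let $E\subset[1,3]$ be a closed interval of length $\delta\in[0,1]$, which may depend on $n$.
\begin{itemize}
\item[\rm(i)] For every $\eta\in(0,1)$ there are $c_\eta>0$ and $n_\eta$ such that, for $n\ge n_\eta$, every Gaussian field $K$ satisfies
\[
\PP\Bigl(\Delta_n(K,E)\ge c_\eta\bigl(\delta^{1/4}+n^{-1/2}\bigr)\Bigr)\ge1-\eta .
\]
\item[\rm(ii)] For $n\ge n_0$ there is a mean zero Gaussian field $K_n$ such that
\[
\PP\Bigl(\Delta_n(K_n,E)\le C\bigl(\delta^{1/4}+n^{-1/2}\bigr)\log^7n\Bigr)\ge1-Cn^{-2}
\]
and
\begin{equation}\label{cov}
\sup_{s,t,x}\,\bigl|\E K_n(s,x)K_n(t,x)-\Gamma_x(s,t)\bigr|\le C/n .
\end{equation}
\end{itemize}
The constants depend only on the law of $X_1$ and, in {\rm(i)}, on $\eta$.
\end{theorem}

\begin{theorem}\label{T2}
Suppose $\mu\neq0$, and let $E\subset[1,3]$ have upper Minkowski dimension $d$. Then
\begin{equation}\label{dim}
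\frac{1-d}{2(1+d)}\ \le\ \gamma(E)\ \le\ \frac{1-d}2 .
\end{equation}
In particular, a power rate is possible if and only if $d<1$. The first inequality in \eqref{dim} is an equality in each of the following cases:
\begin{itemize}
\itemsep=0pt
\item[\rm(a)] whenever $d\le1/3$;
\item[\rm(b)] for almost every translate $E=E'+\theta$, $0\le\theta\le1$, of any given nonempty set $E'\subset[1,2]$;
\item[\rm(c)] for every $E$, if the Lindel\"of hypothesis is true.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T3}
Suppose $\mu=0$, and let $E\subset[1,3]$ be infinite. Then there are no Gaussian fields $K_n$ with $\Delta_n(K_n,E)\to0$ in probability.
\end{theorem}

For a single $x\ne0$ we may rescale to $x=1$ and add an integer to each step, so the case $\delta=0$ of Theorem~\ref{T1} holds for every $\mu$. Thus the exponent $1/16$ in \cite{Ra} can be raised to $1/2$ and no further. If $\mu\neq0$, the exponent $1/2$ survives on intervals of length $n^{-a}$ exactly when $a\ge2$, and for $0\le a\le2$ the best exponent is $a/4$. On a fixed interval of positive length the error cannot tend to zero. The exponent $1/16$ itself is the best possible for almost every translate of a set of dimension $7/9$. We do not determine the power of the logarithm, and we do not know how to remove the hypothesis in (c).

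The model goes back to Schatte \cite{Sc}; for its functional limit theorems at a fixed $x$ see Berkes and Borda \cite{BB}. If $\{X_1x\}$ is uniform, the sample is independent, and Koml\'os, Major and Tusn\'ady \cite{KMT} give the rate $n^{-1/2}\log n$. For dependent samples, the best applicable result we know of is that of Dedecker, Merlev\`ede and Rio \cite{DMR}. It gives $n^{-1/6}$, up to logarithms, for the stationary version of the walk at a fixed $x$. Their approximation uses a single Kiefer process, whereas here, as in \cite{Ra}, no joint law is prescribed for different $n$. We know of no earlier rates that are uniform in $x$.

The closest lower bound is due to Beck \cite{Be}. For independent uniform points in a square, the empirical process indexed by discs cannot be approximated by its Gaussian limit to better than $n^{-1/4}$, and this is sharp up to a logarithm (see Rio \cite{Ri}). Like Beck, we bound the supremum from below by an $L^2$ norm. We then observe that the Fourier coefficients of $\alpha_n(\cdot,x)$ are exponential sums at the frequencies $hx$. Once these include many more than $n$ points at mutual distances at least $1/n$, a walk of $n$ steps has too little entropy to imitate a Gaussian vector. Our upper bound uses the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}, with an operator norm estimate in place of their trace estimate.

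\bigskip
We prove the theorems through a series of lemmas. Throughout, $n$ is large, $\ell=\log n$, $\mathcal F_k=\sigma(X_1,\dots,X_k)$, and $B\ge1$ is a bound for $|X_1|$. The positive constants $C,c$ depend only on the law of $X_1$. Put $e(y)=\exp(2\pi iy)$ and $\varphi(\xi)=\E e(\xi X_1)$. Since $\kappa:=\sup_{|\xi|\ge1}|\varphi(\xi)|<1$, the even function
\[
\sigma(\xi)=\frac{\sqrt{1-|\varphi(\xi)|^2}}{|1-\varphi(\xi)|},\qquad|\xi|\ge1,
\]
lies between two positive constants and has a bounded derivative. For $|\xi|\ge1$ let
\[
Y_r(\xi)=\sum_{k=1}^re(\xi S_k),\qquad
w_k(\xi)=\frac{e(\xi S_k)-\varphi(\xi)e(\xi S_{k-1})}{1-\varphi(\xi)},\qquad
M_r(\xi)=\sum_{k=1}^rw_k(\xi).
\]
The $w_k(\xi)$ are uniformly bounded martingale differences, $\E|w_k(\xi)|^2=\sigma^2(\xi)$, and $|Y_r(\xi)-M_r(\xi)|\le C$.

Changing the sign of the steps merely conjugates $Y_r$ and $M_r$. The passages between these sums and $\alpha_n$, in Lemmas~\ref{L3} and~\ref{L8}, do not use the sign of $\mu$. \emph{We therefore assume $\mu>0$ until the proof of Theorem~\ref{T3}.}

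Call a set $u$-separated if its points are at mutual distances at least $u$. For such a finite set $\Xi$ and any interval $I$, the inequality of Montgomery and Vaughan \cite{MV} gives
\begin{equation}\label{MV}
\int_I\Bigl|\sum_{\xi\in\Xi}b_\xi e(\xi y)\Bigr|^2dy\le C\bigl(|I|+u^{-1}\bigr)\sum_{\xi\in\Xi}|b_\xi|^2 .
\end{equation}
For $T\ge0$ let $\nu(T)=\min\{k:S_k>T\}$, and let $R(T)=S_{\nu(T)}-T\in(0,B]$ be the overshoot. By Hoeffding's inequality,
\begin{equation}\label{nu}
\PP(\nu(T)>k)\le\exp(-ck)\qquad\text{for integers }k\ge2T/\mu .
\end{equation}

\begin{lemma}\label{L1}
{\rm(i)} The sum of the densities of $S_1,S_2,\dots$ is bounded.

{\rm(ii)} For $0\le y\le B\le T$, the laws of $R(T)$ and $R(T-y)$ are within $C\exp(-cT)$ in total variation.

{\rm(iii)} For every bounded Borel function $\psi:\mathbb R\to\mathbb C$ we have $\Var\sum_{k\le n}\psi(S_k)\le Cn\|\psi\|_\infty^2$.
\end{lemma}

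\begin{proof}
The density of $S_k$ at $y$ is at most $C\,\PP(|S_{k-1}-y|\le B)$. The expected number of visits to an interval of length $2B$ is at most $\sum_{k\ge0}\PP(|S_k|\le2B)<\infty$. This gives (i).

Let $q$ be the restriction of the density of $X_1$ to $(0,B]$. Then $q*q$ is continuous and not identically zero. Hence some convolution power $q^{*r}$ is at least $c$ on an interval $[L-2B,L]\subset(0,\infty)$. Considering paths that make $r$ positive steps and then cross $T$, we get
\[
\PP(R(T)\in A)\ge c\int_0^B\PP(X_1-s\in A)\,ds\qquad\text{for }L-B\le T\le L,\ A\subset(0,B].
\]
The right side is a nonzero measure which does not depend on $T$. Two walks started in $[0,B]$ can therefore be coupled so that, at each of the levels $L,2L,\dots$, their overshoots agree with conditional probability at least $c$. After the first agreement we give them the same steps. This proves (ii).

The expected number of steps made by either walk before the agreement is at most $\sum_j(\E\nu(jL)^2)^{1/2}(1-c)^{(j-1)/2}\le C$, by \eqref{nu}. So $u_r(y)=\E\sum_{k=0}^r\psi(y+S_k)$ oscillates by at most $C\|\psi\|_\infty$ on every interval of length $2B$, uniformly in $r$. The Doob martingale of $\sum_{k\le n}\psi(S_k)$ has differences $u_{n-k}(S_k)-\E(u_{n-k}(S_k)\mid\mathcal F_{k-1})$, and (iii) follows.
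\end{proof}

The next lemma is the source of the lower bounds for $\mu\ne0$. We regard $\mathbb C^\Xi$ as a real Euclidean space.

\begin{lemma}\label{L2}
For every $\eta\in(0,1)$ there are $\varepsilon\in(0,1)$, $A$ and $n_\eta$ such that the following holds for $n\ge n_\eta$. Let $\Xi\subset[1,\infty)$ be a $1/n$-separated set of $D$ points. Suppose that $[-Bn,Bn]$ is partitioned into at most $Jn$ Borel cells, $J\ge2$, so that $|e(\xi y)-e(\xi y')|\le\varepsilon$ whenever $\xi\in\Xi$ and $y,y'$ lie in the same cell. If $D\ge An\log J$, then every Gaussian vector $G$ in $\mathbb C^\Xi$, however it is coupled with the walk, satisfies
\[
\PP\Bigl(\sum_{\xi\in\Xi}|Y_n(\xi)-G(\xi)|^2\le\varepsilon^2nD\Bigr)\le\eta .
\]
\end{lemma}

\begin{proof}
View $Y_n,M_k,w_k$ as vectors in $\mathbb C^\Xi$, and let $\mathbf Y,\mathbf M,\mathbf G$ be $Y_n,M_n,G$ divided by $\sqrt{nD}$. Then $|\mathbf Y-\mathbf M|\le Cn^{-1/2}$. We first establish three properties of the walk.

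For $b\in\mathbb C^\Xi$ put $g(y)=\sum b_\xi e(\xi y)/(1-\varphi(\xi))$, so that $\sum b_\xi w_k(\xi)=g(S_k)-\E(g(S_k)\mid\mathcal F_{k-1})$. By \eqref{MV} and the boundedness of the density,
\begin{equation}\label{one}
\E\Bigl(\Bigl|\sum b_\xi w_k(\xi)\Bigr|^2\Bigm|\mathcal F_{k-1}\Bigr)\le Cn|b|^2 .
\end{equation}
By Lemma~\ref{L1}(i) and \eqref{MV}, we also have $\E|\sum b_\xi M_n(\xi)|^2\le C\int_{-Bn}^{Bn}|g|^2\le Cn|b|^2$. Thus
\begin{equation}\label{iso}
\E\langle\mathbf M,u\rangle^2\le C/D\qquad\text{for every unit vector }u .
\end{equation}

Next, $|M_n|^2=\sum_k|w_k|^2+2\sum_k\langle M_{k-1},w_k\rangle$. The variable $|w_k|^2$ depends only on $X_k$, is at most $CD$, and has mean at least $cD$. The second sum is a martingale, whose variance is at most $Cn^3D$ by \eqref{one}. Hence $\E|\mathbf M|^2\ge c$ and $\Var|\mathbf M|^2\le C(1/n+n/D)$. So there is $a>0$, depending only on the law of $X_1$, such that for large $A$ and $n_\eta$
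\begin{equation}\label{big}
\PP(|\mathbf M|<4a)\le\eta/3 .
\end{equation}

Finally, choose a point in each cell, and let $\mathbf Y'$ be obtained from $\mathbf Y$ by moving every $S_k$ to the chosen point of its cell. Put $\mathbf Y''=\mathbf Y'+\E(\mathbf Y-\mathbf Y')$. This vector is determined by the numbers of visits to the cells, so it takes at most $\binom{\lfloor Jn\rfloor+n}{n}\le(3J+3)^n\le J^{4n}$ values. Lemma~\ref{L1}(iii), applied in each coordinate, gives
\begin{equation}\label{net}
\E|\mathbf Y-\mathbf Y''|^2\le C\varepsilon^2 .
\end{equation}

Put $s^2=\eta a^2/6$, and let $k$ be the number of eigenvalues of $\Cov\mathbf G$ exceeding $s^2/D$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors and $\E\mathbf G$. Then $\E|\mathbf G-\Pi\mathbf G|^2\le2s^2$, so $\PP(|\mathbf G-\Pi\mathbf G|>a)\le\eta/3$.

By \eqref{iso} we have $\PP(|\Pi\mathbf M|>a)\le C(k+1)/(a^2D)$. Choose $\beta=\beta(\eta)>0$ so that this is at most $\eta/3$ whenever $k\le\beta D$ and $n$ is large. In that case \eqref{big} shows that, with probability at least $1-\eta$,
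\[
|\mathbf M-\mathbf G|\ge|\mathbf M-\Pi\mathbf M|-|\mathbf G-\Pi\mathbf G|\ge2a,
\]
and hence $|\mathbf Y-\mathbf G|\ge a$. This suffices if $\varepsilon<a$.

Suppose instead that $k>\beta D$, and put $r^2=\beta s^2/27$. The projection of $\mathbf G$ onto the $k$ eigenvectors has density at most $(D/(2\pi s^2))^{k/2}$, and a ball of radius $r$ in $\mathbb R^k$ has volume at most $(6\pi r^2/k)^{k/2}$. Hence $\PP(|\mathbf G-z|\le r)\le3^{-\beta D}$ for every fixed $z$. Summing over the values of $\mathbf Y''$ and using \eqref{net}, we get
\[
\PP(|\mathbf Y-\mathbf G|\le r/2)\le J^{4n}3^{-\beta D}+C\varepsilon^2/r^2 .
\]
This is at most $\eta$ if $A$ is large and $\varepsilon<\min(a,r/2)$ is small.
\end{proof}

\begin{lemma}\label{L3}
Let $E_0\subset E$ have $m$ points, and let $\Xi\subset\{hx:1\le h\le2H,\ x\in E_0\}$ satisfy the assumptions of Lemma~\ref{L2}. Then every Gaussian field $K$ satisfies
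\[
\PP\Bigl(\Delta_n(K,E)\ge\frac{\varepsilon}{8\pi H}\sqrt{\frac Dm}\,\Bigr)\ge1-\eta .
\]
\end{lemma}

\begin{proof}
For integers $h\ge1$, direct integration gives
\begin{equation}\label{coef}
Y_n(hx)=-2\pi ih\sqrt n\int_0^1\alpha_n(t,x)e(ht)\,dt .
\end{equation}
Replace the integral by its Riemann sum over the points $j/Q$, where $Q>2H$. Since $\alpha_n(\cdot,x)$ has total variation at most $2\sqrt n$, the error tends to zero as $Q\to\infty$, uniformly over all paths. Fix one representation $\xi=hx$ of each $\xi\in\Xi$, and define $G(\xi)$ by the same Riemann sum with $K$ in place of $\alpha_n$. Then $G$ is Gaussian. For large $Q$, the discrete Parseval identity gives
\[
|Y_n-G|\le4\pi H\sqrt{nm}\,\Delta_n(K,E)+\tfrac12\varepsilon\sqrt{nD}.
\]
Now apply Lemma~\ref{L2}.
\end{proof}

We turn to the construction of couplings. The symbol $\|\cdot\|$ will denote the operator norm. For positive semidefinite matrices we have (see \cite[Theorem X.1.1]{Bh})
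\begin{equation}\label{root}
\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}.
\end{equation}
We also use the matrix Bernstein inequality \cite[Theorem 1.4]{Tr}. It states that independent, centred, symmetric $D\times D$ matrices $A_j$ with $\|A_j\|\le b$ and $\|\sum\E A_j^2\|\le v$ satisfy
\begin{equation}\label{bern}
\PP\Bigl(\Bigl\|\sum A_j\Bigr\|\ge y\Bigr)\le2D\exp\Bigl(-\frac{y^2}{2v+2by/3}\Bigr).
\end{equation}

\begin{lemma}\label{L4}
Let $N,D\le n^2$, let $\omega_0,\dots,\omega_N$ be independent random vectors, and let $F=\sum_{j=1}^NV_j(\omega_{j-1},\omega_j)$, where the Borel functions $V_j$ take values in the unit ball of $\mathbb R^D$. Then $F$ can be coupled with a Gaussian vector $G$ having the same mean and covariance, so that for every $u\in\mathbb R^D$
\[
\PP\bigl(|\langle F-G,u\rangle|>C\ell^{7/2}|u|\bigr)\le Cn^{-8}.
\]
\end{lemma}

\begin{proof}
Let $q$ be the least integer with $2^q\ge n^{30}$. Suppose first that each $\omega_j$ is uniform on $\{-1,1\}^q$. Extend $F$ multilinearly to the solid cube. Its partial derivatives $\partial_{ji}F$, $0\le j\le N$, $1\le i\le q$, have length at most $2$. Let $\beta_{ji}$ be independent Brownian motions, started at $0$ and stopped at their exit times $T_{ji}$ from $(-1,1)$. By It\^o's formula, $F(\beta(t))$ is a martingale running from $\E F$ to a copy of $F$. Its quadratic variation has derivative
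\[
A_t=\sum_jA_{j,t},\qquad A_{j,t}=\sum_i\mathbf 1_{\{t<T_{ji}\}}\,\partial_{ji}F(\beta(t))\,\partial_{ji}F(\beta(t))^{\mathsf T}.
\]
On an enlarged space we can write $dF(\beta(t))=A_t^{1/2}d\widetilde W_t$ with a Brownian motion $\widetilde W$ in $\mathbb R^D$. Following \cite{EMZ}, we put
\[
\Sigma_t=\E A_t,\qquad G=\E F+\int_0^\infty\Sigma_t^{1/2}\,d\widetilde W_t .
\]
This Gaussian vector has the mean and covariance of $F$.

For $s>0$ let $\theta(s)=\|(\Sigma_t+s)^{-1/2}(A_t-\Sigma_t)(\Sigma_t+s)^{-1/2}\|$. The matrices $A_j'=(\Sigma_t+s)^{-1/2}A_{j,t}(\Sigma_t+s)^{-1/2}$ satisfy $0\le A_j'\le(4q/s)\Id$ and $\sum_j\E A'_j\le\Id$. They are independent within each residue class of $j$ modulo $3$. Applying \eqref{bern} to $A_j'-\E A_j'$ in each class, with $b=v=4q/s$, we obtain
\[
\|\theta(s)\|_{L^\ell}\le C\bigl(\ell s^{-1/2}+\ell^2s^{-1}\bigr).
\]
Also $\theta(s)\le n^3/s$, because $\|A_t\|\le n^3$. Now
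\[
A_t^{1/2}-\Sigma_t^{1/2}=\frac1\pi\int_0^\infty s^{1/2}\bigl[(\Sigma_t+s)^{-1}-(A_t+s)^{-1}\bigr]ds .
\]
The bracket has norm at most $1/s$, and at most $2\theta(s)/s$ when $\theta(s)\le1/2$. Therefore
\[
\Bigl\|\,\|A_t^{1/2}-\Sigma_t^{1/2}\|\,\Bigr\|_{L^\ell}\le C\int_0^\infty s^{-1/2}\min\bigl(1,\ \ell s^{-1/2},\ n^3s^{-1}\bigr)ds\le C\ell^2 .
\]
The left side is also at most $Cn^{3/2}\exp(-t/\ell)$, since $\PP(A_t\ne0)\le\sum\PP(T_{ji}>t)\le Cn^3\exp(-t)$. The integral of its square over $t>0$ is thus at most $C\ell^6$. For $p\ge2$, a continuous martingale $\mathcal M$ starting at zero satisfies $\|\mathcal M_\infty\|_{L^p}\le C\sqrt p\,\|\langle\mathcal M\rangle_\infty^{1/2}\|_{L^p}$, see \cite{Da}. Hence $\|\langle F-G,u\rangle\|_{L^\ell}\le C\ell^{7/2}|u|$, and Markov's inequality gives the claim.

In the general case, make a table of $2^q$ independent copies of each $\omega_j$. For each $j$, select one entry by means of $q$ independent signs. This produces $F$ with the correct law. The construction above, applied conditionally on the table, gives a vector $G'$ which is conditionally Gaussian, with the conditional mean and covariance of $F$.

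Two independent selections use disjoint entries with probability at least $1-(N+1)2^{-q}$, and then they give independent copies of $F$. So, for $\Phi=F$ and for $\Phi=FF^{\mathsf T}$ with the Hilbert--Schmidt norm,
\[
\E\bigl|\E(\Phi\mid\text{table})-\E\Phi\bigr|^2\le4n^8(N+1)2^{-q}\le8n^{-20}.
\]
Outside probability $Cn^{-14}$ both deviations are at most $n^{-3}$. The conditional mean and covariance are then within $1$ of $\E F$ and $\Cov F$. Write $G'=\E(F\mid\text{table})+\Cov(F\mid\text{table})^{1/2}g$, with $g$ standard normal and independent of the table. By \eqref{root}, the vector $G=\E F+(\Cov F)^{1/2}g$ has the required property.
\end{proof}

In the next three lemmas we fix a set $E_0\subset[1,3]$ of $m$ points and an integer $H\ge1$ with $mH\le5n$. Let $\mathcal H$ be the real vector space of complex arrays $z=(z_{h,x})$, $1\le h\le H$, $x\in E_0$. We regard $Y_r$ and $M_r$ as the arrays $(Y_r(hx))$ and $(M_r(hx))$. We use two norms on $\mathcal H$,
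\[
|z|^2=\frac1{m\ell}\sum_{h,x}\frac{|z_{h,x}|^2}h,\qquad
\|z\|_*=\max_{x\in E_0}\max_\theta\Bigl|\sum_{h\le H}\frac{z_{h,x}}h\,e(h\theta)\Bigr| .
\]
Covariance operators refer to the first norm, for which $|z|\le C\max|z_{h,x}|$. Both norms are invariant under the maps $\Theta_yz=(e(hxy)z_{h,x})$.

Let $\mathcal L$ consist of the real and imaginary parts of the sums defining $\|z\|_*$, for $x\in E_0$ and $\theta\in(8H)^{-1}\mathbb Z$. These are at most $80n$ linear functionals. By Bernstein's inequality for trigonometric polynomials and the Cauchy--Schwarz inequality,
\begin{equation}\label{dual}
\|z\|_*\le3\max_{\lambda\in\mathcal L}|\lambda(z)|,\qquad|\lambda(z)|\le C\sqrt m\,\ell\,|z|\quad(\lambda\in\mathcal L).
\end{equation}
Write $U\approx_kV$ if the laws of the random arrays $U$ and $V$ can be coupled so that
\[
\PP\bigl(\|U-V\|_*>k\sqrt m\,\ell^{11/2}\bigr)\le kn^{-3}.
\]
By gluing couplings, $U\approx_kV$ and $V\approx_{k'}V'$ imply $U\approx_{k+k'}V'$. By \eqref{dual}, if $U-V$ is a centred Gaussian array, then
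\begin{equation}\label{gs}
\max_{\lambda\in\mathcal L}\Var\lambda(U-V)\le Cm\ell^3\quad\text{implies}\quad U\approx_CV .
\end{equation}
Finally, let $W$ be a real Brownian motion, and for an interval $I$ put
\[
Z(I)=\int_I\Psi(y)\,dW(y),\qquad\Psi(y)=\bigl(\mu^{-1/2}\sigma(hx)e(hxy)\bigr)_{h,x}.
\]
Then $\Theta_yZ(I)$ has the law of $Z(I+y)$. Each function $\lambda(\Psi(y))$ has period $1/x$ for some $x\in E_0$, so Parseval's identity gives
\begin{equation}\label{short}
\Var\lambda(Z(I))\le C(|I|+1)\qquad(\lambda\in\mathcal L).
\end{equation}

\begin{lemma}\label{L5}
If $\ell^2\le T\le\mu n$, then $M_{\nu(T)}\approx_CZ([0,T])$.
\end{lemma}

\begin{proof}
Write $\nu=\nu(T)$. Choose an integer $N$ with $\Lambda=T/N\in[C_1\ell,2C_1\ell]$, where $C_1$ is a large constant. Cut the path at its first passages over $\Lambda,2\Lambda,\dots,N\Lambda$. The variables $R_0=0$ and $R_j=R(j\Lambda)$ form a Markov chain. Given this chain, the pieces of the path are independent, and the law of the $j$th piece depends only on $j$, $R_{j-1}$ and $R_j$. We may therefore write
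\[
M_\nu=\sum_{j=1}^Nv_j(R_{j-1},R_j,U_j),
\]
where the $U_j$ are independent uniform variables, independent of the chain.

By Lemma~\ref{L1}(ii), outside probability $CN\exp(-c\Lambda)$ the variables $R_1,\dots,R_N$ coincide with independent copies $R_1',\dots,R_N'$ of $R(\Lambda)$, independent of the $U_j$. By \eqref{nu}, outside a probability of the same form all $N$ summands have length at most $C\ell$. Replace $R_j$ by $R_j'$, and replace $v_j$ by zero wherever its length exceeds $C\ell$. For large $C_1$, the resulting sum $F$ equals $M_\nu$ outside probability $n^{-20}$. Both $|F|$ and $|M_\nu|$ have $L^4$ norm $O(n)$, and $\E M_\nu=0$. Hence $|\E F|\le1$ and $\|\Cov F-\Cov M_\nu\|\le1$. Apply Lemma~\ref{L4} to $F/(C\ell)$, with $\omega_j=(R_j',U_j)$. In view of \eqref{dual}, we obtain $M_\nu\approx_CG$, where $G$ is centred Gaussian with covariance $\Cov F$.

By \eqref{root}, \eqref{dual} and \eqref{gs}, it remains to show that
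\begin{equation}\label{covs}
\|\Cov M_\nu-\Cov Z([0,T])\|\le C .
\end{equation}
Let $|\xi|,|\xi'|\ge1$ and $\zeta=\xi-\xi'$. Optional stopping gives
\[
\E M_\nu(\xi)\overline{M_\nu(\xi')}=a(\xi,\xi')\,\E\sum_{k=0}^{\nu-1}e(\zeta S_k),\qquad
a(\xi,\xi')=\frac{\varphi(\zeta)-\varphi(\xi)\overline{\varphi(\xi')}}{(1-\varphi(\xi))(1-\overline{\varphi(\xi')})},
\]
and, for $\zeta\ne0$,
\[
\E\sum_{k=0}^{\nu-1}e(\zeta S_k)=\frac{\E e(\zeta S_\nu)-1}{\varphi(\zeta)-1}=\frac1\mu\int_0^Te(\zeta y)\,dy+O(1).
\]
For $|\zeta|>1$ the last equality holds because all terms are bounded. For $0<|\zeta|\le1$ it follows from $(\varphi(\zeta)-1)^{-1}=(2\pi i\mu\zeta)^{-1}+O(1)$ and $e(\zeta S_\nu)=e(\zeta T)+O(|\zeta|)$. For $\zeta=0$ the resulting estimate follows from Wald's identity. Since $|a(\xi,\xi')-\sigma(\xi)\sigma(\xi')|\le C\min(1,|\zeta|)$, we get
\[
\E M_\nu(\xi)\overline{M_\nu(\xi')}=\frac{\sigma(\xi)\sigma(\xi')}\mu\int_0^Te(\zeta y)\,dy+O(1).
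\]
Taking $\xi'$ of both signs, we see that all covariances of real and imaginary parts of coordinates of $M_\nu$ are within $C$ of those of $Z([0,T])$. The weights $1/(m\ell h)$ have bounded sum, so \eqref{covs} holds even in the Hilbert--Schmidt norm.
\end{proof}

The walk is stopped at time $n$, and $S_n-\mu n$ has order $\sqrt n$. Discarding a stretch of this length would cost $n^{1/4}$ in $Z$, which is too much when $m$ is small. The next lemma avoids this loss.

\begin{lemma}\label{L6}
If $\ell^2\le T\le\mu n$ and $0\le\tau\le\ell\sqrt T$, then $Z([0,T+\tau])\approx_CZ([0,T])$.
\end{lemma}

\begin{proof}
By \eqref{gs} and \eqref{short} we may assume $\tau\ge1$. Let $\Sigma$ and $Q$ be the covariances of $Z([0,T])$ and $Z([T,T+\tau])$. We first prove that
\begin{equation}\label{dom}
Q\le\beta(\Sigma+Q)+C(1+\beta)\ell\,\Id,\qquad\text{where }\beta=Cm\ell\tau/T .
\end{equation}
Let $|u|=1$ and $g(y)=\langle u,\Psi(y)\rangle=\sum b_\xi e(\xi y)$. Here $\xi$ runs over the numbers $\pm hx$, and $\sum|b_\xi|\le C$. Write $g=\sum_{j\in\mathbb Z}g_j$, where
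\[
g_j(y)=\sum_\xi(1-|\xi-j|)_+\,b_\xi e(\xi y)=\int\chi(s)e(js)g(y-s)\,ds,\qquad\chi(s)=\Bigl(\frac{\sin\pi s}{\pi s}\Bigr)^2 .
\]
Each $g_j$ has at most $2m$ frequencies. If $s_j$ is the sum of the moduli of its coefficients, then $\sum s_j^2\le C$. We claim that for every interval $I$ with $1\le|I|\le2\mu n$,
\begin{equation}\label{LP}
\int_Ig^2\le C\sum_j\int_I|g_j|^2+C\ell,\qquad\sum_j\int_I|g_j|^2\le\int_Ig^2+C\ell .
\end{equation}
Indeed, the weight $\mathbf 1_I*\chi$ is at most $1$, is at least $c$ on $I$, and has integral at most $C\ell$ outside $I$. Its Fourier transform vanishes outside $(-1,1)$, so $g_j$ and $g_k$ are orthogonal for this weight when $|j-k|\ge3$. This gives the first inequality. The numbers $g_j(y)$ are the Fourier coefficients of $s\mapsto\sum_{k\in\mathbb Z}\chi(s+k)g(y-s-k)$, and $\sum_k\chi(s+k)=1$. Parseval's identity and Jensen's inequality give $\sum_j|g_j|^2\le\chi*g^2$, and the second inequality follows.

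Fix $j$. Let $\mathbf v(y)$ be the column vector of the exponentials occurring in $g_j$, and put $P_I=\Id+\int_I\mathbf v\mathbf v^*$. Translation acts on $\mathbf v$ by a unitary matrix, so for every $y$
\[
k(s):=\frac d{ds}\log\det P_{[0,s]}=\mathbf v(s)^*P_{[0,s]}^{-1}\mathbf v(s)=\mathbf v(y)^*P_{[y-s,y]}^{-1}\mathbf v(y).
\]
The last expression is nonincreasing in $s$. Hence $Tk(T)\le\log\det P_{[0,T]}\le2m\log(1+T)$, by Hadamard's inequality. The Cauchy--Schwarz inequality now yields
\[
|g_j(y)|^2\le\frac{Cm\ell}T\Bigl(s_j^2+\int_{y-T}^y|g_j|^2\Bigr).
\]
Integrate over $y\in[T,T+\tau]$, sum over $j$, and apply \eqref{LP} to $[T,T+\tau]$ and $[0,T+\tau]$. This proves \eqref{dom}.

Note that $\beta\tau\le Cm\ell^3$. If $\beta\ge1/2$, the lemma therefore follows from \eqref{gs} and \eqref{short}. If $\beta<1/2$, then $Q\le P:=2\beta\Sigma+C\ell\,\Id$. Writing $Q^{1/2}=P\cdot P^{-1/2}\cdot P^{-1/2}Q^{1/2}$ and expanding the first factor, we find
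\[
Q^{1/2}=\sqrt{2\beta}\,\Sigma^{1/2}L_1+\sqrt{C\ell}\,L_2,\qquad\|L_1\|,\|L_2\|\le1 .
\]
Accordingly $Z([T,T+\tau])=G_1+G_2$, where $(G_1,G_2)$ is centred Gaussian and independent of $Z([0,T])$, and
\[
\Cov G_1=\Sigma^{1/2}A\Sigma^{1/2}\ \text{ with }\ 0\le A\le2\beta\,\Id,\qquad\Cov G_2\le C\ell\,\Id .
\]
For $\lambda\in\mathcal L$ we have $\Var\lambda(G_2)\le Cm\ell^3$, so $G_2$ can be discarded by \eqref{gs}. By \eqref{short} it also follows that $\Var\lambda(G_1)\le C(\tau+m\ell^3)$.

With one standard normal vector $G_0$, realize $Z([0,T])+G_1$ as $\Sigma^{1/2}(\Id+A)^{1/2}G_0$, and realize the target $Z([0,T])$ as $\Sigma^{1/2}G_0$. The difference has covariance at most $\frac14\Sigma^{1/2}A^2\Sigma^{1/2}\le\beta\Cov G_1$. Since $\beta(\tau+m\ell^3)\le Cm\ell^3$, \eqref{gs} applies again.
\end{proof}

\begin{lemma}\label{L7}
We have $Y_n\approx_{C\ell}Z([0,\mu n])$.
\end{lemma}

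\begin{proof}
As $\|Y_n-M_n\|_*\le C\ell$, it suffices to show by induction on $r\le n$ that
\[
M_r\approx_{k(r)}Z([0,\mu r]),\qquad k(r)=C_2(1+\log r),
\]
for a large constant $C_2$. If $r\le\ell^3$, then $\|M_r\|_*\le C\ell^4$, and the claim follows from \eqref{gs} and \eqref{short}.

Let $r>\ell^3$, $T=\mu r/2$ and $\nu=\nu(T)$. By Hoeffding's inequality, the event $|\nu-r/2|\le C\sqrt{r\ell}$ has probability at least $1-n^{-3}$. On this event $1\le r-\nu\le2r/3$, and $T'=S_\nu+\mu(r-\nu)$ satisfies $|T'-2T|\le C\sqrt{T\ell}$. Given $\mathcal F_\nu$, the array $M_r-M_\nu$ then has the law of $\Theta_{S_\nu}M'_{r-\nu}$, where $M'$ is an independent copy of $M$. So, conditionally on $\mathcal F_\nu$,
\[
M_r-M_\nu\ \approx_{k(2r/3)}\ Z([S_\nu,T'])\ \approx_C\ Z([T,T'])\ \approx_C\ Z([T,2T]).
\]
Here we used in turn the induction hypothesis, \eqref{short} with $S_\nu-T\le B$, and Lemma~\ref{L6} translated by $T$. These couplings depend measurably on $(\nu,S_\nu)$. On the exceptional event we take an independent copy of $Z([T,2T])$.

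The law of the last array does not depend on $\mathcal F_\nu$, so this array is independent of $M_\nu$. Replacing $M_\nu$ by means of Lemma~\ref{L5}, we get $M_r\approx_{k(2r/3)+C}Z([0,2T])$. The constant $C$ does not depend on $C_2$, so the induction closes for large $C_2$.
\end{proof}

The Fourier coefficients of $f_t$ are $c_h(t)=(1-e(-ht))/(2\pi ih)$, $h\ne0$. Our approximating field is
\begin{equation}\label{field}
K_n(t,x)=(\mu n)^{-1/2}\int_0^{\mu n}\sum_{h\ne0}\sigma(hx)c_h(t)e(hxy)\,dW(y).
\end{equation}
Summing geometric series gives $\Gamma_x(s,t)=\sum_{h\ne0}\sigma^2(hx)c_h(s)\overline{c_h(t)}$; compare \cite[formula (9)]{BB}. The integrand in \eqref{field} has period $1/x$, and its $L^2$ norm over a period is bounded. Parseval's identity therefore shows that $K_n$ satisfies \eqref{cov}.

Let $K_n^H$ be the field \eqref{field} with the sum restricted to $0<|h|\le H$, and put $\alpha_n^H(t,x)=n^{-1/2}\sum_{0<|h|\le H}c_h(t)Y_n(hx)$.

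\begin{lemma}\label{L8}
Let $1\le H\le n$. The field $K_n$ has a continuous version, and outside an event of probability $Cn^{-2}$ we have
\[
|\alpha_n(t,x)-\alpha_n^H(t,x')|+|K_n(t,x)-K_n^H(t,x')|\le C\ell^{3/2}H^{-1/2}
\]
for all $t\in[0,1]$ and all $x,x'\in[1,3]$ with $|x-x'|\le5/(nH)$.
\end{lemma}

\begin{proof}
First fix $t,x,x'$ with $|x-x'|\le6/(nH)$, and put
\[
\psi(y)=f_t(xy)-\sum_{0<|h|\le H}c_h(t)e(hx'y).
\]
The Fourier partial sums of $f_t$ are uniformly bounded, so $|\psi|\le C$. For $|y|\le3Bn$, we have $f_t(xy)=f_t(x'y)$ unless $x'y$ is within $18B/H$ of $0$ or $t$ modulo $1$. Together with $\sum_{|h|>H}|c_h(t)|^2\le C/H$, this shows that
\begin{equation}\label{loc}
\int_I\psi^2\le C/H\qquad\text{for all intervals }I\subset[-3Bn,3Bn]\text{ of length }2B .
\end{equation}
Let $P\psi(y)=\E\psi(y+X_1)$. The density of $\{xX_1\}$ is bounded uniformly in $x\in[1,3]$, so $\sum_h|\varphi(hx)|^2\le C$. Expanding in Fourier series, we get $\|P^j\psi\|_\infty\le C\kappa^j$. By \eqref{loc}, we also have $|P^j\psi|\le CH^{-1/2}$ on $[-Bn,Bn]$ for $1\le j\le n$. Hence $g=\sum_{j\ge0}P^j\psi$ satisfies $|g|\le C$, and $|g-\psi|\le C\ell H^{-1/2}$ on $[-Bn,Bn]$.

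Up to a bounded term, $\sum_{k\le n}\psi(S_k)$ is the sum of the martingale differences $g(S_k)-Pg(S_{k-1})$. These are bounded, and their conditional variances add up to at most $v=Cn\ell^2/H$. By Freedman's inequality \cite{Fr}, their sum exceeds $y$ in modulus with probability at most $2\exp(-y^2/(2v+Cy))$. Thus the asserted bound for $\alpha_n$ holds at our fixed triple outside probability $n^{-12}$. We take a union bound over the $O(n^9)$ admissible triples whose coordinates lie in $n^{-3}\mathbb Z$.

Rounding a general triple to such a triple $(\tilde t,\tilde x,\tilde x')$ changes $\sqrt n\,\alpha_n^H$ by $O(1)$, as one sees by differentiation. It changes $\sqrt n\,\alpha_n$ by at most $1$ plus the number of $k\le n$ for which $S_k\tilde x$ is within $2Bn^{-2}$ of $0$ or $\tilde t$ modulo $1$. Each $k$ has this property with conditional probability at most $Cn^{-2}$ given $\mathcal F_{k-1}$. So, outside probability $Cn^6\cdot n^{-10}$, this number is less than $10$ for every pair $(\tilde t,\tilde x)$. This proves the bound for $\alpha_n$.

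For the Gaussian field, Parseval's identity gives, for every $H'\ge1$,
\[
\Var(K_n-K_n^{H'})\le C/H',\qquad\Var\partial_xK_n^{H'}\le Cn^2H',\qquad\Var\partial_tK_n^{H'}\le CH' .
\]
Taking $H'=H$, we see that $K_n(t,x)-K_n^H(t,x')$ has variance at most $C/H$. Optimizing $H'$, we see that the increments of $K_n$ and of $K_n^H$ over a distance $r$ have variance at most $Cnr$. Dudley's entropy bound and Gaussian concentration give continuity, and the uniform bound $C\sqrt{\ell/H}$ outside probability $n^{-2}$.
\end{proof}

\begin{lemma}\label{L9}
Let $0<\rho\le2$, and suppose that $E$ can be covered by at most $n\rho^2$ intervals of length $\rho^2/n$. Then the field \eqref{field} can be coupled with the walk so that $\Delta_n(K_n,E)\le C\rho\,\ell^7$ outside probability $Cn^{-2}$.
\end{lemma}

\begin{proof}
Form $E_0$ by choosing a point of $E$ in each interval that meets $E$, and put $H=\lceil\rho^{-2}\rceil$. Then $H\le n$ and $mH\le5n$, and every $x\in E$ is within $5/(nH)$ of some $x'\in E_0$. Couple $Y_n$ with $Z=Z([0,\mu n])$ as in Lemma~\ref{L7}, and construct $W$ from its conditional law given $Z$. By the formula for $c_h(t)$, outside probability $C\ell n^{-3}$ we have
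\[
|\alpha_n^H(t,x')-K_n^H(t,x')|\le n^{-1/2}\|Y_n-Z\|_*\le C\sqrt{m/n}\,\ell^{13/2}
\]
for all $t$ and all $x'\in E_0$. Both $\sqrt{m/n}$ and $H^{-1/2}$ are at most $\rho$, so Lemma~\ref{L8} completes the proof.
\end{proof}

We are now ready to prove the theorems.

\begin{proof}[Proof of Theorem~\ref{T1}]
Put $\rho=2\max(\delta^{1/4},n^{-1/2})$. Then $E$ is covered by at most $\delta n/\rho^2+1\le n\rho^2$ intervals of length $\rho^2/n$, and Lemma~\ref{L9} gives (ii).

For (i), let $E=[x_0,x_0+\delta]$, and take $\varepsilon$ and $A$ from Lemma~\ref{L2}. With a large constant $A_1$, put
\[
H=\bigl\lceil A_1\min(\delta^{-1/2},n)\bigr\rceil,\quad\delta'=\min\Bigl(\delta,\frac1{4H}\Bigr),\quad
E_0=\Bigl\{x_0+\frac j{nH}:0\le j\le nH\delta'\Bigr\}.
\]
Let $m=|E_0|$ and $\Xi=\{hx:H<h\le2H,\ x\in E_0\}$. Each set $hE_0$ is $1/n$-separated and lies in $[hx_0,hx_0+\frac12]$. As $x_0\ge1$, the set $\Xi$ is $1/n$-separated, and its cardinality is
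\[
D=mH\ge\max(H,\ nH^2\delta')\ge A_1n/4 .
\]
For $hx\in\Xi$ we have $e(hxy)=e(h\{x_0y\})\,e(h(x-x_0)y)$ and $0\le h(x-x_0)\le2m/n$. Partition $[-Bn,Bn]$ according to the value of $\{x_0y\}$ to accuracy $\varepsilon/(8\pi H)$, and the value of $y$ to accuracy $\varepsilon n/(8\pi m)$. Each $e(hxy)$ oscillates by at most $\varepsilon$ on each cell, and there are at most $C\varepsilon^{-2}D$ cells. We may thus take $J=C\varepsilon^{-2}D/n$. Since $D/n\ge A_1/4$, the condition $D\ge An\log J$ holds once $A_1$ is large in terms of $\varepsilon$ and $A$. By Lemma~\ref{L3}, with probability at least $1-\eta$,
\[
\Delta_n(K,E)\ge\frac\varepsilon{8\pi\sqrt H}\ge c_\eta\bigl(\delta^{1/4}+n^{-1/2}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Let $\rho=n^{-\gamma}$ with $\gamma>0$. The set $E$ is covered by at most $n^{(1+2\gamma)d+o(1)}$ intervals of length $\rho^2/n$. If $\gamma<(1-d)/(2+2d)$, this is less than $n^{1-2\gamma}$ for large $n$, and Lemma~\ref{L9} applies. If $d=1$, we apply that lemma with $\rho=2$. Construct the fields $K_n$ conditionally independently given the walk. The Borel--Cantelli lemma then gives the first inequality in \eqref{dim}.

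If $d=0$, the remaining assertions follow from Theorem~\ref{T1}(i) with $\delta=0$. So let $d>0$. We use the following criterion. Let $b\in(0,1)$ and $b'>0$ be fixed. Suppose that, along a sequence $n\to\infty$, there are integers $H$, sets $E_0\subset E$ of $m$ points, and $1/n$-separated subsets of $\{hx:H<h\le2H,\ x\in E_0\}$ with $D$ points, such that
\begin{equation}\label{crit}
H=n^{b+o(1)},\qquad mH\ge n^{1+b'},\qquad D\ge mHn^{-o(1)}.
\end{equation}
Then $\gamma(E)\le b/2$. Indeed, partition $[-Bn,Bn]$ into intervals of length at most $\varepsilon/(12\pi H)$, so that $\log J=O(\ell)$. Lemma~\ref{L3} applies with $\eta=1/2$. It shows that along our sequence, for any Gaussian fields, $\Delta_n\ge n^{-b/2-o(1)}$ with probability at least $1/2$. This excludes an almost sure bound $O(n^{-\gamma})$ with $\gamma>b/2$.

By the definition of $d$, there is a sequence $u\to0$ along which $E$ contains a $u$-separated set of $u^{-d+o(1)}$ points. Fix $0<d'<d$.

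For the second inequality in \eqref{dim}, take $n=\lceil u^{-1/(2-d')}\rceil$ and $H=\lceil n^{1-d'}\rceil$, so that $1/u\le nH\le C/u$. Cover $E$ by at most $H^{d+o(1)}$ intervals of length $1/(4H)$. One of them contains a $u$-separated set $E_0\subset E$ of $m\ge n^{d-o(1)}$ points. As in the proof of Theorem~\ref{T1}, all $mH$ products $hx$ are $1/n$-separated. So \eqref{crit} holds with $b=1-d'$, and we let $d'\uparrow d$.

For (a)--(c), fix $d''$ with $d'<d''<\min(d,(1+d')/2)$, and put
\[
n=\lceil u^{-(1+d')/2}\rceil,\qquad H=\lceil u^{-(1-d')/2}\rceil,\qquad m=\lceil u^{-d''}\rceil .
\]
Let $E_0\subset E$ be a $u$-separated set of $m$ points. Then $nH\ge1/u$, $m\le n$ and $H=o(n)$. The first two conditions in \eqref{crit} hold with $b=(1-d')/(1+d')$. Once the third is verified, letting $d'\uparrow d$ gives the asserted equality.

For a set $\mathcal P$ of integers in $(H,2H]$, let $N$ be the number of solutions of
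\begin{equation}\label{coll}
|hx-h'x'|<1/n,\qquad h,h'\in\mathcal P,\quad x,x'\in E_0 .
\end{equation}
(The analogous count modulo a prime is studied by Banks and Shparlinski \cite{BS}.) By Tur\'an's theorem, the products $hx$ contain a $1/n$-separated set of at least $(m|\mathcal P|)^2/N$ points. It therefore suffices to find $\mathcal P$ with $|\mathcal P|\ge Hn^{-o(1)}$ and $N\le mHn^{o(1)}$. Solutions with $h=h'$ have $x=x'$, so there are at most $mH$ of them.

(a) Let $\mathcal P$ be the set of primes in $(H,2H]$. A solution of \eqref{coll} satisfies $|h/h'-x'/x|<1/(nH)$. Different ordered pairs of distinct primes in $\mathcal P$ have ratios at least $1/(4H^2)$ apart. As $H=o(n)$, each pair $(x,x')$ gives at most one solution with $h\ne h'$. Thus $N\le mH+m^2$. Since $d',d''<1/3$, we have $m\le H$, and so $N\le2mH$.

(b) Let $\mathcal P$ consist of all integers in $(H,2H]$. Choose the scales $u$ and the sets $E_0$ for $E'$, and let $N(\theta)$ be the count for $E_0+\theta$. A quadruple with $h\ne h'$ is a solution for a set of $\theta$ of measure at most $2/(n|h-h'|)$. Hence
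\[
\int_0^1N(\theta)\,d\theta\le mH+Cm^2H\ell/n\le CmH\ell .
\]
Thin the sequence so that $\sum\ell^{-2}<\infty$. For almost every $\theta$ we then have $N(\theta)\le mH\ell^3$ eventually. Only countably many values of $d'$ are needed, and (b) follows.

(c) Take $\mathcal P$ as in (b), and put $T=nH$. A solution of \eqref{coll} satisfies $|\log(hx)-\log(h'x')|<1/T$. The positivity of the Fej\'er kernel therefore gives
\[
N\le\frac CT\int_{-T}^T\Bigl|\sum_{H<h\le2H}h^{it}\Bigr|^2\,\Bigl|\sum_{x\in E_0}x^{it}\Bigr|^2dt .
\]
The Lindel\"of hypothesis asserts that $|\zeta(\frac12+it)|\le|t|^{o(1)}$ as $|t|\to\infty$. Perron's formula, truncated at height $2T$ and shifted to the critical line, turns it into the standard estimate
\[
\Bigl|\sum_{H<h\le2H}h^{it}\Bigr|\le\frac{CH}{1+|t|}+H^{1/2}T^{o(1)}\qquad(|t|\le T).
\]
The first term contributes at most $CH^2m^2/T\le CmH$ to the bound for $N$. The numbers $\log x$, $x\in E_0$, are $1/(3T)$-separated, so by \eqref{MV} the second term contributes at most $mHn^{o(1)}$.
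\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Now $\mu=0$. Choose a sequence of pairs $x<x'$ in $E$, with both points tending to the same $x_0\in[1,3]$, and put $n=\lfloor(x'-x)^{-2}\rfloor$. Suppose that $\Delta_n(K_n,E)\to0$ in probability. Using Riemann sums in \eqref{coef} with $h=1$, we see that the real part of
\[
D_n=n^{-1/2}\bigl(M_n(x')-M_n(x)\bigr)
\]
differs from a Gaussian variable by a quantity tending to zero in probability. Weak limits of Gaussian laws are Gaussian, so it suffices to show that $\operatorname{Re}D_n$ has a non-Gaussian limit.

Consider the bounded martingale differences $(X_k,w_k(x))$. Given $\mathcal F_{k-1}$, the conditional means of $X_k^2$ and $|w_k(x)|^2$ are $\E X_1^2$ and $\sigma^2(x)$. Those of $X_kw_k(x)$ and $w_k(x)^2$ are bounded nonrandom multiples of $e(xS_{k-1})$ and $e(2xS_{k-1})$. Their sums over $k\le r$ are $O(\sqrt r)$ in $L^2$, because $\E|Y_r(\xi)|^2\le Cr$ for $\xi\ge1$. The predictable covariances, divided by $n$, thus have deterministic limits. By the martingale functional central limit theorem \cite[Theorem 7.1.4]{EK},
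\[
n^{-1/2}\bigl(S_{\lfloor ns\rfloor},M_{\lfloor ns\rfloor}(x)\bigr)_{0\le s\le1}\ \Longrightarrow\ (W_1,W_2).
\]
Here $W_1$ is a real Brownian motion with variance $\E X_1^2$, and $W_2$ is an independent isotropic complex Brownian motion with $\E|W_2(1)|^2=\sigma^2(x_0)$.

The variables $w_k(x')-e((x'-x)S_{k-1})w_k(x)$ are martingale differences of size $O(n^{-1/2})$. Hence, with an error tending to zero in $L^2$,
\[
D_n=n^{-1/2}\sum_{k\le n}\bigl(e((x'-x)S_{k-1})-1\bigr)w_k(x).
\]
Divide $[1,n]$ into $q$ nearly equal blocks, and freeze $S_{k-1}$ at the start of each block. This changes the right side by $O(q^{-1/2})$ in $L^2$. Letting $n\to\infty$ and then $q\to\infty$, we conclude that $D_n$ converges in law to $\int_0^1(e(W_1)-1)\,dW_2$.

Given $W_1$, the real part of this integral is centred normal with variance
\[
V=\frac{\sigma^2(x_0)}2\int_0^1|e(W_1(s))-1|^2\,ds .
\]
The bounded variable $V$ is a.s.\ positive, and it is arbitrarily small with positive probability. So it is not constant. The fourth moment of the limit is therefore $3\E V^2>3(\E V)^2$, and the limit is not Gaussian.
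\end{proof}

\end{document}
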